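# A Characterization of Spatial Models with a Heteroskedasticity-Robust Quasi Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its weights matrices commute, the matrix exponential spatial specification (MESS) has a Gaussian quasi score that stays unbiased under unknown heteroskedasticity. We ask which other spatial models, linear or nonlinear, share this property. We find all smooth models with an unbiased quasi score, first under i.i.d. errors and then under heteroskedastic errors. In the second case they are generated, up to scale, by differential equations in which no unit's rate of change depends on its own outcome. This gives a nonlinear MESS in which units may respond to the maximum, median or other quantiles of their neighbors. Its quasi maximum likelihood estimator is least squares, and we establish consistency, asymptotic normality and robust standard errors. For two weights matrices $W$ and $M$, we show that a robust model exists near the origin if and only if $WM-MW$ has a zero diagonal. Every pair of symmetric matrices passes this test, whether or not they commute. When the test fails, we find the smallest attainable bias of the score among linear models, to first order.

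## 1 Introduction and motivation

The Gaussian quasi maximum likelihood estimator (QMLE) of the spatial autoregressive (SAR) model is generally inconsistent under unknown heteroskedasticity (Lin and Lee, 2010). The matrix exponential spatial specification (MESS) of LeSage and Pace (2007) behaves differently. Debarsy et al. (2015) show that its QMLE is consistent, given an identification condition, when the weights matrices of the outcome and of the disturbances commute. Outside this case, the literature keeps the model and changes the estimator. Examples are the moment estimators of Kelejian and Prucha (2010), Lin and Lee (2010) and Gupta et al. (2026), and the modified QMLE of Liu and Yang (2015). The review by Yang et al. (2023) adds an M-estimator for non-commuting matrices.

In this paper, we keep the estimator and ask for which models it is robust. The known positive result has three ingredients: linearity, the exponential form and commutativity. We show that a version of the exponential form is necessary, and that the other two ingredients are not.

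First, we classify the smooth models whose quasi score has mean zero for all regressor values and error distributions. For i.i.d. errors, this addresses a question from the theory of nonlinear simultaneous equations. Amemiya (1977) argues that the Gaussian estimator generally needs normality, and Phillips (1982) constructs exceptions for particular non-normal distributions. Gouriéroux et al. (1984) characterize the robust pseudo densities for a given model, and Gouriéroux et al. (2019) give sufficient conditions on the model in terms of transformation groups. To our knowledge, necessary and sufficient conditions on the model have not been given.

Second, we study the nonlinear models that the classification produces. Nonlinear peer effects have been specified in SAR form by Tao and Lee (2014), Xu and Lee (2015), Boucher et al. (2024), Houndetoungan (2025) and Wang et al. (2026). Our exponential counterpart always has a reduced form, has no Jacobian term, and is estimated without instruments. The underlying volume-preserving flows are used in machine learning to make densities cheap to compute (Chen and Duvenaud, 2019; Biloš and Günnemann, 2021). What we add is their robustness, the converse statement, and inference from a single network.

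Third, we replace commutativity by a condition that is necessary and sufficient. When it holds and $W$ is connected, a second-order change in the disturbance process of the MESS makes the quasi score exactly unbiased. When it fails, no specification achieves this.

Section 2 sets up the class of models, and Section 3 classifies the robust ones. Section 4 treats estimation of the nonlinear MESS. Section 5 considers two weights matrices, and Section 6 concludes. The appendix contains the proofs.

## 2 Model specification

Let $\Theta\subset\mathbb R^p$ be open and connected, with $0\in\Theta$. A *specification* consists of diffeomorphisms $T_\theta$ of $\mathbb R^n$ and nonsingular $n\times n$ matrices $R_\theta$. We require that $T_\theta(y)$ and $R_\theta$ are infinitely differentiable in $(\theta,y)$ and that $T_0(y)=y$. The model is
$$T_{\theta_0}(Y)=R_{\theta_0}X\beta_0+V,\tag{2.1}$$
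where $X$ is a nonstochastic $n\times k$ matrix. The errors $v_1,\dots,v_n$ are independent, with mean zero and variances $\sigma_i^2>0$. Write $\Sigma=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)$ and $\bar\sigma^2=\operatorname{tr}(\Sigma)/n$. Weights matrices have zero diagonals throughout.

The MESS(1,1) has $T_\theta=e^{\rho M}e^{\lambda W}$ and $R_\theta=e^{\rho M}$. The class also contains the linear SAR and moving average models, and the nonlinear SAR model $T_\lambda(y)=y-\lambda Wg(y)$, where $g$ acts elementwise.

With $D$ denoting the Jacobian matrix, the quasi log-likelihood is
$$-\frac n2\ln(2\pi\sigma^2)+\ln\det DT_\theta(Y)-\frac1{2\sigma^2}\|T_\theta(Y)-R_\theta X\beta\|^2 .$$
We call the maps $F=(\partial T_\theta/\partial\theta_a)\circ T_\theta^{-1}$, for $a\le p$ and $\theta\in\Theta$, the *generators* of the specification. The chain rule and Jacobi's formula give
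$$\frac{\partial DT_\theta(y)}{\partial\theta_a}=DF(T_\theta(y))\,DT_\theta(y),\qquad \frac{\partial\ln\det DT_\theta(y)}{\partial\theta_a}=\operatorname{div}F(T_\theta(y)).\tag{2.2}$$
At $(\theta_0,\beta_0)$, the score for $\beta$ has mean zero, and the score for $\sigma^2$ has mean zero exactly when $\sigma^2=\bar\sigma^2$. With $\mu=R_{\theta_0}X\beta_0$, the score for $\theta_a$ then has mean zero if and only if
$$\mathrm E\,[V'F(\mu+V)]=\bar\sigma^2\,\mathrm E\,[\operatorname{div}F(\mu+V)].\tag{2.3}$$

**Definition.** A specification is *robust under heteroskedasticity* if (2.3) holds for every generator, every $\mu\in\mathbb R^n$ and all bounded errors. It is *robust under homoskedasticity* if this is true whenever the errors are also identically distributed.

Boundedness serves only to make the expectations exist. Robustness is necessary for the QMLE to be consistent across designs. Indeed, suppose (2.3) fails, and let the sample consist of a growing number of independent copies of that system. If $(\hat\theta,\hat\beta)$ were consistent, then $\hat\sigma^2$ would converge to $\bar\sigma^2$. By the uniform law of large numbers, the average score at the estimate would have a nonzero limit, contradicting the first order condition.

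Finally, call a map $H:\mathbb R^n\to\mathbb R^n$ *hollow* if $H_i(z)$ does not depend on $z_i$ for any $i$. A linear map is hollow when its matrix has a zero diagonal.

## 3 Robust specifications

### 3.1 Robustness under homoskedasticity

Write $\partial_i=\partial/\partial z_i$. Let $z_{-i}$ and $z_{-ij}$ denote $z$ without the indicated elements.

**Theorem 3.1.** *The following statements are equivalent.*

*(a) The specification is robust under homoskedasticity.*

*(b) Every generator satisfies $\sum_{i=1}^n\partial_i^rF_i=0$ for $r=2,\dots,n+1$.*

*(c) Every generator has the form*
$$F_i(z)=a_i(z_{-i})\,z_i+h_i(z_{-i})+\sum_{j\ne i}g_{ij}(z_i+z_j,z_{-ij}),\qquad g_{ji}=-g_{ij},$$
*with smooth functions $a_i$, $h_i$ and $g_{ij}$.*

*Proof.* Appendix B.1. ∎

The last term in (c) is a transfer between two units that depends on their outcomes only through the total.

Every linear specification satisfies (b), but the nonlinear SAR model generally does not. Its generator is $-Wg(T_\lambda^{-1}(z))$, whose derivative at $\lambda=0$ has $i$th element $-\sum_{j,l}w_{ij}w_{jl}g'(z_j)g(z_l)$. Applying (b) with $r=2$ at $z=(s,\dots,s)'$ gives $\operatorname{tr}(W^2)g'(s)g''(s)=0$ for all $s$. If $W$ is nonnegative and has one reciprocated link, $g$ must therefore be affine.

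### 3.2 Robustness under heteroskedasticity

**Theorem 3.2.** *A specification is robust under heteroskedasticity if and only if every generator has the form $F(z)=cz+H(z)$, with $c$ a scalar and $H$ hollow. In that case $\det DT_\theta(y)$ does not depend on $y$. Dividing $T_\theta$ and $R_\theta$ by the $n$th root of this determinant leaves the QMLE of $(\theta,\beta)$ unchanged and makes every generator hollow.*

*Proof.* Appendix B.2. ∎

The absence of a Jacobian term is usually presented as a computational advantage of the MESS. Theorem 3.2 shows that, up to scale, every robust model has this feature.

The theorem also singles out the exponential among power series specifications, such as those of Leorato and Martinelli (2024). Let $T_\lambda=f(\lambda W)$ with $\ln f(x)=\sum_{r\ge1}c_rx^r$ near zero. The generator is $\sum_r rc_r\lambda^{r-1}W^r$, so robustness forces $c_r=0$ whenever $W^r$ has a nonconstant diagonal. If that is so for every $r\ge2$, then $f(x)=e^{c_1x}$.

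## 4 Estimation of the nonlinear MESS

The generator of $e^{\lambda W}$ is the same hollow linear map for every $\lambda$. We now drop linearity. Given a hollow Lipschitz map $H$, define its flow $\Phi_t$ and the *nonlinear MESS* by
$$\frac{d}{dt}\Phi_t(z)=H(\Phi_t(z)),\quad\Phi_0(z)=z,\qquad\qquad\Phi_{\lambda_0}(Y)=X\beta_0+V.\tag{4.1}$$
The reduced form $Y=\Phi_{-\lambda_0}(X\beta_0+V)$ exists for every $\lambda_0$. When $\lambda_0<0$, each unit starts from its stand-alone outcome and moves, for a time $|\lambda_0|$, at a speed set by its peers. The choice $H(z)=Wz$ gives the MESS(1,0). We can also let $H_i$ be the largest or the median outcome among the neighbors of $i$.

Since $\operatorname{div}H=0$, the flow preserves volume. For nonsmooth $H$ this follows by mollification, which keeps $H$ hollow. The QMLE $\hat\gamma$ of $\gamma=(\beta',\lambda)'$ therefore minimizes
$$\|\Phi_\lambda(Y)-X\beta\|^2$$
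over $\beta\in\mathbb R^k$ and $\lambda$ in an interval $\Lambda$. Let $Z=X\beta_0+V$ and $Z_t=\Phi_t(Z)$. All bounds in the following assumptions are uniform in $n$ and in the units.

**Assumption 1.** The $\sigma_i^2$ are bounded away from zero, and $\mathrm E|v_i|^{4+\varrho}$ is bounded for some $\varrho>0$.

**Assumption 2.** Each $H_i$ is nondecreasing in every argument, $H_i(0)$ is bounded, and $|H_i(z)-H_i(\tilde z)|\le\sum_jw_{ij}|z_j-\tilde z_j|$. Here $W$ is nonnegative, with a zero diagonal and bounded row and column sums.

**Assumption 3.** The elements of $X$ are bounded, the smallest eigenvalue of $X'X/n$ is bounded away from zero, and $|\lambda_0|<\bar\lambda$ for a constant $\bar\lambda$.

**Assumption 4.** $\nu=n^{-1}\sum_i\operatorname{Var}(H_i(Z))$ is bounded away from zero.

**Assumption 5.** There is a random vector $K$ such that $\lim_{\delta\to0}\limsup_n\mathrm E\,\eta_n^2(\delta)=0$, where
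$$\eta_n(\delta)=\sup_{0<|t|\le\delta}n^{-1/2}\left\|t^{-1}\big(H(Z_t)-H(Z)\big)-K\right\|.$$

Assumptions 1–3 parallel the usual conditions for the linear model with nonnegative weights. They involve no contraction condition and no metric on the units. Assumption 4 says that the peer terms have nontrivial variance, and it allows $\beta_0=0$. Assumption 5 asks for differentiability only in mean square. Appendix C verifies the last two assumptions for smooth interactions and for peer quantiles.

Let $\bar Q(\lambda)=\min_\beta n^{-1}\mathrm E\|\Phi_\lambda(Y)-X\beta\|^2$. Call $W$ *bipartite* if the units can be split into two classes with $w_{ij}=0$ within each class, as for rook contiguity on a grid.

**Theorem 4.1.** *Under Assumptions 1–5, there is a $\delta>0$ such that $\hat\gamma\xrightarrow{p}\gamma_0$ in each of the following cases:*

*(a) $\Lambda=[\lambda_0-\delta,\bar\lambda]$;*

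*(b) $\Lambda=[-\bar\lambda,\bar\lambda]$ and $W$ is bipartite;*

*(c) $\Lambda=[-\bar\lambda,\bar\lambda]$ and $\liminf_n\inf_{-\bar\lambda\le\lambda\le\lambda_0-\delta}\{\bar Q(\lambda)-\bar Q(\lambda_0)\}>0$.*

*Proof.* Appendix B.3. ∎

On every network, then, identification is automatic near $\lambda_0$ and to its right. On bipartite networks it is automatic everywhere, however large $\bar\lambda$ is. On other networks, distant values to the left of $\lambda_0$ are excluded by the assumption in (c), which is of the kind used for the linear model.

To state the limit distribution, let $G=(-X,\,H(Z))$, let $\iota$ be the last unit vector of $\mathbb R^{k+1}$, and define
$$\Psi=\tfrac1n\mathrm E(G'G)+\psi\,\iota\iota',\qquad\psi=\tfrac1n\mathrm E(V'K),$$
$$\Omega=\tfrac1n\mathrm E(G'\Sigma G)+\omega\,\iota\iota',\qquad\omega=\tfrac1n\sum_{i\ne j}\mathrm E\,[v_iv_jH_i(Z)H_j(Z)].$$

**Theorem 4.2.** *In each case of Theorem 4.1, the eigenvalues of $\Psi$ and $\Omega$ are bounded above and away from zero for large $n$, and*
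$$(\Psi^{-1}\Omega\Psi^{-1})^{-1/2}\sqrt n\,(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,I_{k+1}).$$

*Proof.* Appendix B.4. ∎

For inference, let $\hat Z=\Phi_{\hat\lambda}(Y)$, $\hat V=\hat Z-X\hat\beta$, $\hat G=(-X,H(\hat Z))$ and $\hat\Sigma=\operatorname{Diag}(\hat v_1^2,\dots,\hat v_n^2)$. With $e_j$ the $j$th unit vector, $\hat d_{ij}=H_i(\hat Z)-H_i(\hat Z-\hat v_je_j)$ is the effect of the $j$th residual on the $i$th peer term. Set
$$\hat\psi=n^{-1/2}\hat V'\big[H(\Phi_{1/\sqrt n}(\hat Z))-H(\hat Z)\big],\qquad\hat\omega=\frac1n\sum_{i\ne j}\hat v_i\hat v_j\hat d_{ij}\hat d_{ji}.$$

**Theorem 4.3.** *In each case of Theorem 4.1,*
$$n^{-1}\hat G'\hat G+\hat\psi\iota\iota'=\Psi+o_p(1),\qquad n^{-1}\hat G'\hat\Sigma\hat G+\hat\omega\iota\iota'=\Omega+o_p(1).$$

*Proof.* Appendix B.5. ∎

## 5 Specifications with two weights matrices

Let $\theta=(\lambda,\rho)'$ and $[A,B]=AB-BA$. A specification is *built on* $(W,M)$ if its generators at $\theta=0$ are $z\mapsto Wz$ and $z\mapsto Mz$. This covers the MESS(1,1), the MESS(2,0) with $T_\theta=e^{\lambda W+\rho M}$, and, up to signs, their SAR counterparts. Two units are *linked* in a matrix if either entry joining them is nonzero.

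### 5.1 Existence of a robust specification

**Theorem 5.1.** *(a) A specification built on $(W,M)$ that is robust under heteroskedasticity exists on some neighborhood of $\theta=0$ if and only if*
$$\operatorname{Diag}(WM-MW)=0.\tag{5.1}$$

*(b) Suppose that (5.1) holds and that any two units linked in $M$ are joined by a path of links in $W$. Then the specification can be taken to be*
$$e^{\lambda W}Y=X\beta+U,\qquad\Gamma(\rho)U=V,\qquad\lambda\in\mathbb R,\quad|\rho|<\rho^*,\tag{5.2}$$
*for some $\rho^*>0$, where $\Gamma(\rho)=e^{\rho M}+O(\rho^2)$ and $\det\Gamma(\rho)=1$. If $W$ and $M$ commute, then $\Gamma(\rho)=e^{\rho M}$.*

*Proof.* Appendix B.6. ∎

Model (5.2) has the same mean as the MESS(1,1), so the impact measures keep their form. The matrix $\Gamma$ solves the explicit differential equation (B.5).

The change is needed, because the MESS(1,1) itself is robust only if $e^{\rho M}We^{-\rho M}$ has a zero diagonal for all $\rho$. For example, let $W$ and $M$ be the adjacency matrices of a triangle and of the path $1$–$2$–$3$. Then (5.1) holds, but the $(2,2)$ entry of $e^{\rho M}We^{-\rho M}$ is $-2\rho^2+O(\rho^3)$.

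For undirected networks, (5.1) has a simple meaning.

**Corollary 5.1.** *Let $w_{ij}=a_{ij}/d_i$ and $m_{ij}=b_{ij}/\tilde d_i$, where $(a_{ij})$ and $(b_{ij})$ are symmetric and nonnegative, and $d_i,\tilde d_i>0$. Then (5.1) holds if and only if the ratio $u_i=\tilde d_i/d_i$ is equal at the two ends of every link common to both networks.*

*Proof.* We have $[W,M]_{ii}=\sum_jc_{ij}(u_i-u_j)$, where $c_{ij}=a_{ij}b_{ij}/(\tilde d_i\tilde d_j)$. This gives sufficiency. Necessity follows from $\sum_iu_i[W,M]_{ii}=\sum_{i<j}c_{ij}(u_i-u_j)^2$. ∎

Two undirected networks normalized by scalars thus always admit a robust model. Row normalization removes this possibility as soon as the ratio of the two degrees changes along a shared link.

The construction can be made uniform in the sample size.

**Assumption 6.** $W$ and $M$ have bounded absolute row and column sums. The paths in Theorem 5.1(b) can be chosen so that a bounded number of them meet any unit, and $\max(|w_{ij}|,|w_{ji}|)\ge\underline w>0$ on every link they use.

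This holds, for instance, when $W$ is a contiguity matrix of bounded degree and $M$ has bounded entries and links only units a bounded number of steps apart.

**Theorem 5.2.** *Under (5.1) and Assumption 6, $\rho^*$ can be chosen independently of $n$, with $\Gamma$ and $\Gamma^{-1}$ bounded in row and column sum norms. Suppose also that Assumptions 1 and 3 hold, that $W$ and $M$ are symmetric, and that $n^{-1}\operatorname{tr}((aW+bM)^2)$ is bounded away from zero on $a^2+b^2=1$. Then there is an $r>0$ such that the QMLE of (5.2) over $\|\theta\|\le r$ is consistent for every $\theta_0$ in that disc.*

*Proof.* Appendix B.7. ∎

### 5.2 The smallest attainable bias

Consider a linear specification built on $(W,M)$, with generator matrices $A_\lambda(\theta)$ and $A_\rho(\theta)$. When $\theta$ is the true value, the expected score multiplied by $\bar\sigma^2/n$ has elements
$$b_a(\theta)=n^{-1}\operatorname{tr}\big((\bar\sigma^2I_n-\Sigma)A_a(\theta)\big),\qquad a\in\{\lambda,\rho\}.$$
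Let $\chi=n^{-1}\operatorname{tr}(\Sigma[W,M])$. This is the cross-sectional covariance between the error variances and the diagonal of the commutator.

**Theorem 5.3.** *Suppose that $\|A_\lambda(\theta)-W\|+\|A_\rho(\theta)-M\|\le C_0\|\theta\|$ in spectral norm for $\|\theta\|\le r\le1$. Then*
$$\max_{\|\theta\|=r}\|b(\theta)\|\ge\tfrac12|\chi|\,r-Cr^2,$$
*where $C$ depends only on $C_0$, $\|W\|$, $\|M\|$ and $\|\Sigma\|$. The MESS(2,0) attains the leading term.*

*Proof.* Appendix B.8. ∎

For the MESS(1,1), $\|b(\theta)\|=|\rho\chi|+O(\rho^2)$. To first order, its worst-case bias is twice the minimum.

## 6 Conclusion and outlook

We have determined where the robustness of the MESS comes from.

- Up to scale, a model is robust under heteroskedasticity exactly when its generators are hollow.
- Linearity can be dropped, which gives nonlinear peer effect models that are estimated by least squares.
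- Commutativity can be weakened to $\operatorname{Diag}(WM-MW)=0$, and no further.

Several questions remain. We have not shown that the condition in Theorem 4.1(c) holds on general networks, and we have not studied finite sample performance. Model (5.2) is constructed only for $\rho$ in an interval around zero. With three or more weights matrices, (5.1) is necessary for each pair but is no longer sufficient (Appendix B.9), and we do not know the exact condition.

# Appendix

## A Useful lemmas

Absolute values and inequalities between vectors are elementwise, and $C$ denotes constants that do not depend on $n$. We use four published results.

**(R1)** *The Ehrenpreis–Malgrange theorem* (Hörmander, 1990, Section 7.6). Let $P(\xi)$ be a polynomial matrix and $f$ a smooth vector function on $\mathbb R^n$. Then $P(\partial)u=f$ has a smooth solution if $q(\partial)f=0$ for every polynomial row vector $q$ with $qP=0$.

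**(R2)** *The Efron–Stein inequality* (Steele, 1986). If $f$ is $l_j$-Lipschitz in its $j$th argument for each $j$, then $\operatorname{Var}f(V)\le\sum_jl_j^2\sigma_j^2$.

**(R3)** *Association* (Esary et al., 1967). Two square integrable, nondecreasing functions of independent random variables have a nonnegative covariance.

**(R4)** *Local dependence* (Ross, 2011, Theorem 3.6). Consider $n$ mean zero variables with bounded fourth moments and a dependency graph of bounded degree. If the variance of their sum is at least a positive multiple of $n$, the standardized sum is asymptotically standard normal.

**Lemma 1.** *Under Assumption 2, the flow exists for all $t$ and is nondecreasing in $z$ for $t\ge0$. Moreover,*
$$|\Phi_t(z)-\Phi_t(\tilde z)|\le e^{|t|W}|z-\tilde z|,\qquad|H(\Phi_t(z))|\le e^{|t|W}|H(z)|.$$

*Proof.* Since $H$ is Lipschitz, the Picard iterates $\Phi^{(m+1)}_t(z)=z+\int_0^tH(\Phi_s^{(m)}(z))\,ds$, started at $z$, converge to the flow. By induction, each iterate has the monotonicity property and satisfies the first bound. For the second bound, put $\tilde z=\Phi_s(z)$ in the first, divide by $|s|$ and let $s\to0$. ∎

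Call a sequence of maps $f:\mathbb R^n\to\mathbb R^m$, with $m=O(n)$, *stable* if $f(0)$ has bounded elements and $|f(v)-f(\tilde v)|\le L|v-\tilde v|$ for a nonnegative matrix $L=(l_{ij})$ with bounded row and column sums. Under Assumption 1, Minkowski's inequality shows that $\mathrm E|f_i(V)|^{4+\varrho}$ is bounded.

By Lemma 1, $Z_t$ and $H(Z_t)$ are stable functions of $V$. The vector $\bar H=e^{(2\bar\lambda+1)W}|H(Z)|$ has elements with bounded fourth moments, and for $|s|,|t|\le2\bar\lambda+1$,
$$|H(Z_t)|\le\bar H,\qquad|Z_t-Z_s|\le|t-s|\bar H,\qquad|H(Z_t)-H(Z_s)|\le|t-s|W\bar H.\tag{A.1}$$

**Lemma 2.** *Let Assumption 1 hold, let $f^1,\dots,f^4$ be stable, and put $\Pi_i=\prod_{a=1}^4f_i^a(V)$. Then $n^{-1}\sum_i(\Pi_i-\mathrm E\Pi_i)=o_p(1)$.*

*Proof.* Clip each factor to $[-\tau,\tau]$. This changes $\Pi_i$ by at most $\bar f_i^{\,4}1\{\bar f_i>\tau\}$, where $\bar f_i=\max_a|f_i^a(V)|$. The expectation of this bound is $O(\tau^{-\varrho})$. The sum of the clipped products is $C\tau^3$-Lipschitz in each $v_j$, so its variance is $O(n\tau^6)$ by (R2). Let $n\to\infty$ and then $\tau\to\infty$. ∎

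The next lemma extends the zero-diagonal case of the central limit theorem of Kelejian and Prucha (2001) to nonlinear forms. The theorem of Jiang et al. (2025) covers more general sums, but it requires a bound on second-order dependence. Hollowness makes such a bound unnecessary here.

For $i\ne j$ and hollow $h$, let $\zeta_{ij}(h)=\mathrm E[v_jh_i(V)\mid V_{-ij}]$. Given $V_{-ij}$, the variable $v_jh_i$ depends only on $v_j$, and $v_ih_j$ depends only on $v_i$. Hence
$$\mathrm E[v_iv_jh_ih_j]=\mathrm E[\zeta_{ij}(h)\zeta_{ji}(h)].\tag{A.2}$$

**Lemma 3.** *Let Assumption 1 hold, and let $h$ be stable and hollow. Then $V'h(V)$ has mean zero and variance*
$$s_n^2=\sum_i\sigma_i^2\,\mathrm Eh_i^2+\sum_{i\ne j}\mathrm E[\zeta_{ij}(h)\zeta_{ji}(h)]=O(n).$$
*If $s_n^2/n$ is bounded away from zero, then $V'h(V)/s_n\xrightarrow{d}N(0,1)$.*

*Proof.* The mean and the variance formula follow from (A.2) and the independence of $v_i$ and $h_i$. We may take $l_{ii}=0$. Let $f$ be any hollow map with Lipschitz matrix $2L$. Then $|\zeta_{ij}(f)|\le2l_{ij}\sigma_j^2$ and $\mathrm E|\zeta_{ij}(f)|\le\sigma_j(\mathrm Ef_i^2)^{1/2}$. Multiplying these bounds controls $\mathrm E\zeta_{ij}^2(f)$, and summing over $j$ gives
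$$\operatorname{Var}(V'f)\le C\sum_i\big\{\mathrm Ef_i^2+(\mathrm Ef_i^2)^{1/2}\big\}.\tag{A.3}$$
Taking $f=h$ shows that $s_n^2=O(n)$.

For $0<\varepsilon<1$, let $h_i^\varepsilon$ be the conditional expectation of $h_i$ given $\{v_j:l_{ij}>\varepsilon\}$. Applying (R2) conditionally,
$$\mathrm E(h_i-h_i^\varepsilon)^2\le\sum_{j:\,l_{ij}\le\varepsilon}l_{ij}^2\sigma_j^2\le C\varepsilon .$$
By (A.3), $\operatorname{Var}(V'(h-h^\varepsilon))\le Cn\sqrt\varepsilon$. Each row and column of $L$ has at most $C/\varepsilon$ entries above $\varepsilon$. The variables $v_ih_i^\varepsilon$ therefore have a dependency graph of bounded degree. Their fourth moments are bounded because the two factors are independent. For small fixed $\varepsilon$, (R4) applies to $V'h^\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

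Write $\mathcal D_rF=\sum_i\partial_i^rF_i$.

**(a) implies (b).** Let $u$ be a bounded mean zero variable with cumulants $\kappa_r$. The recursion between moments and cumulants says that, for every polynomial $f$,
$$\mathrm E[uf(u)]=\sum_{r\ge1}\frac{\kappa_{r+1}}{r!}\mathrm Ef^{(r)}(u).$$
Let the $v_i$ be independent copies of $\varepsilon u$. Apply this identity, one coordinate at a time, to the Taylor polynomial of $F$ of degree $m$ at $\mu$. As $\varepsilon\to0$,
$$\mathrm E[V'F(\mu+V)]-\bar\sigma^2\mathrm E[\operatorname{div}F(\mu+V)]=\sum_{r=2}^m\frac{\kappa_{r+1}\varepsilon^{r+1}}{r!}\mathrm E[\mathcal D_rF(\mu+V)]+O(\varepsilon^{m+2}).$$
The left side is zero. Suppose that $\mathcal D_rF$ vanishes identically for $2\le r<m$. Dividing by $\varepsilon^{m+1}$ gives $\kappa_{m+1}\mathcal D_mF(\mu)=0$. A centered Bernoulli variable with a small success probability has $\kappa_{m+1}\ne0$. Thus (b) follows by induction.

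**(b) implies (c).** It suffices to find smooth functions $u_i$ and $u_{ij}=-u_{ji}$ such that
$$u_i+\sum_{j\ne i}u_{ij}=F_i,\qquad\partial_i^2u_i=0,\qquad(\partial_i-\partial_j)u_{ij}=0\quad(i<j).\tag{B.1}$$
Consider polynomial multipliers $p_i$, $q_i$ and $q_{ij}$ for these three groups of equations that annihilate the left side. They satisfy
$$p_i+\xi_i^2q_i=0,\qquad p_i-p_j+(\xi_i-\xi_j)q_{ij}=0.$$
By (R1), we only need to show that $\sum_ip_i(\partial)F_i=0$.

We use the determinant argument of Saito (1980). Let $\Xi$ be the matrix with rows $(\xi_1^r,\dots,\xi_n^r)$ for $r=2,\dots,n+1$. Its determinant is $\prod_i\xi_i^2\prod_{i<j}(\xi_j-\xi_i)$. Replace any one row by $(p_1,\dots,p_n)$. Column $i$ remains divisible by $\xi_i^2$, and the difference of columns $i$ and $j$ remains divisible by $\xi_i-\xi_j$. These factors are pairwise coprime, so $\det\Xi$ divides the new determinant.

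By Cramer's rule, there are polynomials $s_r$ with $p_i=\sum_{r=2}^{n+1}s_r\xi_i^r$ for all $i$. Therefore $\sum_ip_i(\partial)F_i=\sum_rs_r(\partial)\mathcal D_rF=0$. Taking real parts gives a real solution of (B.1).

**(c) implies (a).** The term $a_iz_i+h_i$ contributes $\bar\sigma^2\mathrm Ea_i$ to each side of (2.3). The pair $(g_{ij},g_{ji})$ has zero divergence and contributes $\mathrm E[(v_i-v_j)g_{ij}]$ to the left side. This is zero, because exchanging $v_i$ and $v_j$ changes neither $g_{ij}$ nor the distribution of $V$. ∎

### B.2 Proof of Theorem 3.2

If $F(z)=cz+H(z)$ with $H$ hollow, both sides of (2.3) equal $nc\bar\sigma^2$.

Conversely, assume robustness and put $c(z)=\operatorname{div}F(z)/n$. Scale all errors except the $i$th down to zero. By continuity, (2.3) holds for $V=\varepsilon ue_i$, where $u$ is bounded with $\mathrm Eu=0$, $\mathrm Eu^2=1$ and $\mathrm Eu^3\ne0$. Here $\bar\sigma^2=\varepsilon^2/n$, and expanding both sides gives
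$$\varepsilon^2\partial_iF_i(\mu)+\tfrac12\varepsilon^3\,\mathrm Eu^3\,\partial_i^2F_i(\mu)=\varepsilon^2c(\mu)+O(\varepsilon^4).$$
Hence $\partial_iF_i=c$ and $\partial_ic=\partial_i^2F_i=0$ everywhere, for every $i$. So $c$ is constant and $H(z)=F(z)-cz$ is hollow.

By (2.2), the $\theta$-gradient of $\ln\det DT_\theta(y)$ does not depend on $y$. Since $T_0$ is the identity and $\Theta$ is connected, $\det DT_\theta(y)=s(\theta)^n$ for a positive function $s$ with $\partial\ln s/\partial\theta_a=c$. The generator of $T_\theta/s$ is $-cz+F(sz)/s=H(sz)/s$, which is hollow. After $\sigma^2$ is concentrated out, the quasi log-likelihood is, up to a constant,
$$\ln\det DT_\theta(Y)-n\ln\|T_\theta(Y)-R_\theta X\beta\|.$$
The rescaling does not change it. ∎

### B.3 Proof of Theorem 4.1

Put $t=\lambda-\lambda_0$, so that $\Phi_\lambda(Y)=Z_t$. Let $P_\perp=I_n-X(X'X)^{-1}X'$ and $q(t)=n^{-1}\sum_i\operatorname{Var}(Z_{t,i})$. Then
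$$\bar Q(\lambda)=q(t)+n^{-1}\|P_\perp\mathrm EZ_t\|^2\ge q(t),\qquad\bar Q(\lambda_0)=q(0).$$

**(i) Uniform convergence.** The estimator $\hat\lambda$ minimizes $n^{-1}\|P_\perp Z_t\|^2$. Lemma 2 applies to $n^{-1}\|Z_t\|^2$ and to $n^{-1}X'Z_t$, so this objective equals $\bar Q(\lambda)+o_p(1)$ for each $\lambda$. By (A.1), both functions have Lipschitz constants that are $O_p(1)$. The convergence is therefore uniform on $[-\bar\lambda,\bar\lambda]$.

**(ii) Behavior near zero.** For $t\ge0$, Lemma 1 shows that $Z_{t,i}$ and $H_i(Z_t)$ are nondecreasing in $V$. By (R3), $\mathrm E[V'H(Z_t)]\ge0$, while $\mathrm E[V'H(Z)]=0$. Assumption 5 then gives
$$\liminf_n\psi\ge0.\tag{B.2}$$
Let $\Delta_t=Z_t-Z=\int_0^tH(Z_s)\,ds$. For $|t|\le\delta\le1$,
$$\|\Delta_t-tH(Z)-\tfrac12t^2K\|\le\tfrac12t^2\sqrt n\,\eta_n(\delta),\qquad\|\Delta_t-tH(Z)\|\le Ct^2\|\bar H\|.$$
Since $q(t)-q(0)=2n^{-1}\mathrm E(V'\Delta_t)+n^{-1}\mathrm E\|\Delta_t-\mathrm E\Delta_t\|^2$, it follows that
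$$q(t)-q(0)\ge t^2\big\{\psi+\nu-C\delta-C(\mathrm E\eta_n^2(\delta))^{1/2}\big\}.$$
By (B.2) and Assumptions 4 and 5, there are $a>0$ and $0<\delta<\bar\lambda-|\lambda_0|$ such that $q(t)-q(0)\ge at^2$ for $|t|\le\delta$ and large $n$.

**(iii) Monotonicity.** For $t\ge0$, (R3) gives
$$q'(t)=\frac2n\sum_i\operatorname{Cov}\big(Z_{t,i},H_i(Z_t)\big)\ge0.$$
If $W$ is bipartite, let $S$ be diagonal, with entries $1$ on one class and $-1$ on the other. The map $z\mapsto-SH(Sz)$ is again nondecreasing and satisfies Assumption 2. Its flow takes $SZ$, which has independent elements, to $SZ_{-t}$. The same argument shows that $q(-t)$ is nondecreasing for $t\ge0$.

We conclude that $\bar Q(\lambda)-\bar Q(\lambda_0)\ge a\min(t^2,\delta^2)$ for $t\ge-\delta$, and for all $t$ in the bipartite case. In case (c), the remaining values are separated by assumption. With (i), this gives $\hat t=\hat\lambda-\lambda_0=o_p(1)$. Consistency of $\hat\beta=(X'X)^{-1}X'Z_{\hat t}$ follows from (A.1). ∎

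### B.4 Proof of Theorem 4.2

For $u=(a',b)'$ with $b$ scalar,
$$n^{-1}\mathrm E\|Gu\|^2=b^2\nu+n^{-1}\|b\,\mathrm EH(Z)-Xa\|^2.$$
By Assumptions 3 and 4, this is bounded away from zero on $\|u\|=1$. Monotonicity of $H$ makes each $\zeta_{ij}$ in (A.2) nonnegative, so $\omega\ge0$. Together with (B.2) and Assumption 1, this gives the lower bounds on the eigenvalues. The upper bounds follow from Lemma 3 and from $\mathrm E\|K\|^2=O(n)$, which is implied by (A.1) and Assumption 5.

Let $\hat u=\hat\gamma-\gamma_0$. The objective is continuously differentiable, so $\hat G'\hat V=0$ with probability approaching one. As $\eta_n$ is nondecreasing, $\eta_n(|\hat t|)=o_p(1)$. Therefore
$$\hat V=V+G\hat u+r_1,\qquad H(\hat Z)=H(Z)+\hat tK+r_2,$$
where $\|r_1\|+\|r_2\|=o_p(1)\sqrt n\|\hat u\|$. Substituting,
$$0=n^{-1}G'V+\big(n^{-1}G'G+n^{-1}V'K\,\iota\iota'+o_p(1)\big)\hat u.$$
Lemma 2 applies to $n^{-1}G'G$. It also applies to $n^{-1}V'(H(Z_\delta)-H(Z))/\delta$ for each fixed $\delta$. The $L^1$ distance of this variable from $n^{-1}V'K$ is at most $C(\mathrm E\eta_n^2(\delta))^{1/2}$. Hence the matrix in parentheses is $\Psi+o_p(1)$.

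For fixed $u$, the vector $Gu$ is a stable and hollow function of $V$. By Lemma 3, $n^{-1/2}u'G'V$ has variance $u'\Omega u$ and is asymptotically normal. The Cramér–Wold device, applied along subsequences on which $\Psi$ and $\Omega$ converge, completes the proof. ∎

### B.5 Proof of Theorem 4.3

Since $\hat t=O_p(n^{-1/2})$, Assumption 5 gives
$$\big\|\sqrt n\,\big[H(Z_{\hat t+1/\sqrt n})-H(Z_{\hat t})\big]-K\big\|=o_p(\sqrt n).$$
Thus $\hat\psi=n^{-1}V'K+o_p(1)=\psi+o_p(1)$.

Let $d_{ij}=H_i(Z)-H_i(Z-v_je_j)$. By (A.1), each of $|\hat v_i-v_i|$, $|H_i(\hat Z)-H_i(Z)|$ and $|\hat d_{ij}-d_{ij}|$ is at most $\|\hat u\|$ times a variable with a bounded fourth moment. By Hölder's inequality, removing the hats changes any sum of $O(n)$ products of up to four such factors by $o_p(n)$. Lemma 2 then handles $n^{-1}\hat G'\hat G$ and $n^{-1}\hat G'\hat\Sigma\hat G$.

It remains to consider $\hat\omega$. The variable $H_i(Z-v_je_j)$ is a function of $V_{-ij}$, so subtracting it does not change $\zeta_{ij}$. By (A.2),
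$$\omega=n^{-1}\sum_{i\ne j}\mathrm E[v_iv_jd_{ij}d_{ji}].$$
Also $|\hat v_i\hat v_j\hat d_{ij}\hat d_{ji}|\le w_{ij}w_{ji}(\hat v_i^4+\hat v_j^4)/2$, and the same bound holds without hats. The pairs with $w_{ij}\le\varepsilon$ therefore contribute $\varepsilon O_p(1)$ to $\hat\omega$ and $O(\varepsilon)$ to $\omega$.

Each unit belongs to at most $C/\varepsilon$ of the remaining pairs. Indexed by these pairs, $v_i$, $v_j$, $d_{ij}$ and $d_{ji}$ are stable maps. We can remove the hats and apply Lemma 2. Letting $\varepsilon\to0$ gives $\hat\omega=\omega+o_p(1)$. ∎

### B.6 Proof of Theorem 5.1

**Necessity.** Let $J(\theta)=DT_\theta(0)$ and $A_a=(\partial_aJ)J^{-1}$ for $a\in\{\lambda,\rho\}$. By (2.2) and Theorem 3.2, the diagonal entries of $A_a(\theta)$ are all equal. Equality of the mixed derivatives of $J$ gives the Maurer–Cartan identity
$$\partial_\lambda A_\rho-\partial_\rho A_\lambda=[A_\lambda,A_\rho].\tag{B.3}$$
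At $\theta=0$, it shows that the diagonal entries of $[W,M]$ are equal. They sum to zero, so (5.1) holds.

**Sufficiency.** In geometric terms, we extend a curve tangent to a distribution to a surface tangent to it, a problem studied in general by Gromov (1996). Here the extension is explicit.

In case (b), put $s=0$. Otherwise, choose $s$ so that every pair linked in $M$ is linked in $W+sM$, which excludes only finitely many values. Let $N=W+sM$. Then $\operatorname{Diag}[M,N]=0$. For each pair $i<j$ linked in $M$, fix a simple path of links in $N$ from $i$ to $j$.

Given a matrix $A$, write $\tilde A=A-N$ and $f_{ij}=m_{ij}\tilde a_{ji}-\tilde a_{ij}m_{ji}$. Then $f_{ji}=-f_{ij}$, and $f_{ij}=0$ unless $i$ and $j$ are linked in $M$. Moreover,
$$\sum_jf_{ij}=[M,\tilde A]_{ii}=[M,A]_{ii}.$$
For each linked pair $i<j$, send the amount $f_{ij}$ from $i$ to $j$ along its path. Let $\phi_{ij}=-\phi_{ji}$ be the total net amount that passes directly from $i$ to $j$. The net outflow from each unit is unchanged, so $\sum_j\phi_{ij}=[M,A]_{ii}$. Define
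$$B(A)_{ij}=m_{ij}-\frac{\phi_{ij}\,a_{ji}}{a_{ij}^2+a_{ji}^2}\tag{B.4}$$
when the link $\{i,j\}$ lies on a chosen path, and $B(A)_{ij}=m_{ij}$ otherwise.

The map $B$ is smooth near $N$, its values have zero diagonals, and $B(N)=M$. Using $\phi_{ji}=-\phi_{ij}$,
$$[B(A),A]_{ii}=\sum_j\big(B(A)_{ij}a_{ji}-a_{ij}B(A)_{ji}\big)=[M,A]_{ii}-\sum_j\phi_{ij}=0.$$
Let $\Gamma$ solve, near $\rho=0$,
$$\frac{d\Gamma}{d\rho}=B(\Gamma N\Gamma^{-1})\,\Gamma,\qquad\Gamma(0)=I_n.\tag{B.5}$$
The matrix $A=\Gamma N\Gamma^{-1}$ satisfies $dA/d\rho=[B(A),A]$. Its diagonal therefore stays at its initial value, which is zero.

Set $R_\theta=\Gamma(\rho-s\lambda)$ and $T_\theta=R_\theta e^{\lambda N}$. The generators are $A-sB(A)$ and $B(A)$, evaluated at $\rho-s\lambda$. They are hollow, and at $\theta=0$ they equal $W$ and $M$. This proves (a).

For $s=0$ we obtain (5.2), and $\det\Gamma=1$ because $\operatorname{tr}B=0$. If $W$ and $M$ commute, then $e^{\rho M}$ solves (B.5). ∎

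### B.7 Proof of Theorem 5.2

Let $\|\cdot\|_*$ be the larger of the row and column sum norms, and consider the ball $\|A-W\|_*\le\underline w/2$. By Assumption 6, each row and column of $B(A)-M$ has a bounded number of nonzero entries. In (B.4), the quantities $\phi_{ij}$, $a_{ij}$ and $a_{ji}$ are affine in $A$, with bounded values and Lipschitz constants on the ball. The denominator is at least $\underline w^2/4$.

Thus $B$ and its derivatives of each order are bounded on the ball, uniformly in $n$. Since $dA/d\rho=[B(A),A]$, the solution stays in the ball on an interval that does not depend on $n$. On this interval, Gronwall's inequality and (B.5) bound $\Gamma$, $\Gamma^{-1}$ and their derivatives.

As in step (i) of Appendix B.3, we have, uniformly on a small disc,
$$\min_\beta n^{-1}\|T_\theta Y-R_\theta X\beta\|^2=q(\theta,\theta_0)+m(\theta)+o_p(1).$$
Here $m\ge0$, $m(\theta_0)=0$, and $q(\theta,\theta_0)=n^{-1}\|T_\theta T_{\theta_0}^{-1}\Sigma^{1/2}\|_F^2$ in the Frobenius norm. The generators are hollow, so the $\theta$-gradient of $q$ vanishes at $\theta=\theta_0$.

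Let $P=aW+bM$. The second derivative of $T_\theta$ at zero in the direction $(a,b)$ is $P^2$ plus a derivative of the generators, and the latter has a zero diagonal. Since $P$ is symmetric, the corresponding second derivative of $q$ at $\theta=\theta_0=0$ is $4n^{-1}\operatorname{tr}(\Sigma P^2)$. This is bounded away from zero on $a^2+b^2=1$.

The third derivatives of $q$ in $(\theta,\theta_0)$ are bounded. Hence, on a disc whose radius does not depend on $n$, $q(\cdot,\theta_0)$ is uniformly strongly convex and minimized at $\theta_0$. Consistency of $\hat\theta$ follows, and the least squares formula then gives consistency of $\hat\beta$. ∎

### B.8 Proof of Theorem 5.3

Commutators have zero trace, so (B.3) gives
$$\partial_\lambda b_\rho-\partial_\rho b_\lambda=-n^{-1}\operatorname{tr}(\Sigma[A_\lambda,A_\rho]).$$
On the disc of radius $r$, this differs from $-\chi$ by at most $2Cr$. By Green's theorem,
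$$2\pi r\max_{\|\theta\|=r}\|b(\theta)\|\ge\left|\oint(b_\lambda\,d\lambda+b_\rho\,d\rho)\right|\ge\pi r^2(|\chi|-2Cr).$$
For $T_\theta=e^{\lambda W+\rho M}$, the generators are $W-\frac\rho2[W,M]$ and $M+\frac\lambda2[W,M]$, up to $O(\|\theta\|^2)$. Hence $b(\theta)=\frac\chi2(\rho,-\lambda)'+O(\|\theta\|^2)$. ∎

### B.9 Three weights matrices

Let $n=3$, and let $W_a$ be the adjacency matrix of the single undirected link that avoids unit $a$. These matrices are symmetric, so each pair satisfies (5.1). Suppose a robust specification has them as its generators at zero. Rescale it as in Theorem 3.2, and let $J(\theta)=DT_\theta(0)$.

The matrix of one-forms $\alpha=(dJ)J^{-1}$ has a zero diagonal and satisfies $d\alpha=\alpha\wedge\alpha$. The diagonal equations give
$$\alpha_{12}\wedge\alpha_{21}=\alpha_{23}\wedge\alpha_{32}=\alpha_{31}\wedge\alpha_{13}.$$
The wedge product of this two-form with each of $\alpha_{12}$, $\alpha_{23}$ and $\alpha_{31}$ is zero. These three forms are a basis near the origin, so the two-form vanishes.

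Thus $\alpha_{21}=g\alpha_{12}$ with $g(0)=1$, and so $d\alpha_{21}\wedge\alpha_{12}=g\,d\alpha_{12}\wedge\alpha_{12}$. At the origin, however, $d\alpha_{21}=d\theta_1\wedge d\theta_2=-d\alpha_{12}$ and $\alpha_{12}=d\theta_3$. This forces $g(0)=-1$, a contradiction. ∎

## C Details of Assumptions 4 and 5

We maintain Assumptions 1 and 3.

**Smooth interactions.** Let $H(z)=Wg(z)$, with $W$ as in Assumption 2. Let $g$ be nondecreasing, with $g$ and $g'$ Lipschitz. Assumption 2 holds after rescaling $W$. Since $n\nu=\sum_{i,j}w_{ij}^2\operatorname{Var}g(Z_j)$, Assumption 4 holds if $\operatorname{tr}(W'W)/n$ and the $\operatorname{Var}g(Z_j)$ are bounded away from zero.

Take $K_i=\sum_jw_{ij}g'(Z_j)H_j(Z)$. By (A.1), the $i$th error in Assumption 5 is at most $C\delta\sum_jw_{ij}(\bar H_j^2+(W\bar H)_j)$. Hence $\mathrm E\eta_n^2(\delta)=O(\delta^2)$.

**Peer quantiles.** Let $H_i$ be a fixed convex combination of the order statistics of $\{z_j:j\in N_i\}$, where $N_i$ is nonempty and excludes $i$. Suppose that in-degrees, out-degrees and the error densities are bounded. Assumption 2 holds with $w_{ij}=1\{j\in N_i\}$.

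Adding a constant to all arguments adds the same constant to $H_i$. With $m=|N_i|$, the set $\{|H_i-a|\le\varepsilon\}\cap[-\tau,\tau]^m$ therefore has volume at most $2\varepsilon(4\tau)^{m-1}$. Choosing $\tau$ large and then $\varepsilon$ small gives $\Pr(|H_i(Z)-a|\le\varepsilon)\le1/2$ for all $a$ and $i$. So $\nu\ge\varepsilon^2/2$.

Take $K_i=\sum_{j\in N_i}\pi_{ij}H_j(Z)$, where $\pi_{ij}$ is the weight that $j$ receives under the ranking of $Z$. Suppose all gaps between the $Z_j$, $j\in N_i$, exceed $2\delta\max_{j\in N_i}\bar H_j$. Then the ranking is constant for $|t|\le\delta$, and the $i$th error in Assumption 5 is at most $\delta\max_{j\in N_i}(W\bar H)_j$.

Otherwise, either some gap is at most $2\sqrt\delta$ or some $\bar H_j$ with $j\in N_i$ exceeds $\delta^{-1/2}$. This event has probability $O(\sqrt\delta)$, and on it the error is at most $2\sum_{j\in N_i}\bar H_j$. The Cauchy–Schwarz inequality gives $\mathrm E\eta_n^2(\delta)=O(\delta^{1/4})$.
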